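# Minimax Regret for Multinomial Logistic Bandits with Finitely Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual multinomial logistic (MNL) bandits with adaptively chosen contexts. We determine the joint dependence of the regret on the number of items $N$, the assortment size $K$, the dimension $d$, the horizon $T$ and the outside-option weight $v_0$. Let $\Lambda=\min\{N/K,\ d\log_2(2N/K),\ d^2\}$. For $v_0=1$, $N\ge 2K\ge4$ and $T$ above a polynomial threshold, the minimax expected regret is $\tilde\Theta(\Lambda^{1/4}\sqrt{dT}/K)$ under uniform rewards and $\tilde\Theta((1+\Lambda^{1/4}/K)\sqrt{dT})$ under non-uniform rewards. We also obtain the rates for every $v_0>0$.

With polynomially many items, this improves the bounds $\tilde O(d\sqrt{T/K})$ and $\tilde O(d\sqrt T)$ of Lee and Oh (2024) to $\tilde O(d^{3/4}\sqrt T/K)$ and $\tilde O(\sqrt{dT}+d^{3/4}\sqrt T/K)$. When $N/K$ is bounded or exponential in $d$, a polynomial-time variant of our algorithm is optimal up to a universal constant. Our upper bounds also show that the lower bounds stated by Lee and Oh cannot hold uniformly in $K$.

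## 1 Introduction

In a contextual MNL bandit, a seller sees features of $N$ items, displays at most $K$ of them, and observes which one, if any, the customer takes. The model is a standard description of recommendation and online retail [5, 17, 19].

Lee and Oh [13] gave an algorithm for adversarial contexts with leading regret term $\tilde O(\frac{\sqrt{v_0K}}{v_0+K}d\sqrt T)$ under uniform rewards. Under non-uniform rewards with $v_0=\Theta(1)$, the term is $\tilde O(d\sqrt T)$. They also stated matching lower bounds, and later work treats these rates as optimal. However, their hard instances have exponentially many items, and their information calculation concerns assortments of $K$ identical items. This leaves two questions:

- *What is the minimax regret for a given number of items?*
- *How much does a learner gain by displaying different items side by side?*

**Table 1.** Leading terms for $v_0=1$, with $m=\min\{N/K,d\}$. Section 4 discusses the entry marked †.

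| | Work | Uniform | Non-uniform | Comment |
|---|---|---|---|---|
| Lower | Chen et al. [5] | $\Omega(d\sqrt T/K)$ | – | $N$ exponential |
| | Lee and Oh [13]† | $\Omega(d\sqrt{T/K})$ | $\Omega(d\sqrt T)$ | $N$ exponential |
| | **Theorems 1, 3** | $\tilde\Omega(\Lambda^{1/4}\sqrt{dT}/K)$ | $\tilde\Omega((1+\Lambda^{1/4}/K)\sqrt{dT})$ | all $N\ge2K$ |
| Upper | Zhang and Luo [20] | – | $\tilde O(K^{2.5}\sqrt{dNT})$ | intractable |
| | Han et al. [8, 21] | – | $\tilde O(\sqrt{dT\log N})$ | non-adaptive contexts |
| | Lee and Oh [13] | $\tilde O(d\sqrt{T/K})$ | $\tilde O(d\sqrt T)$ | polynomial time |
| | **Theorems 2(a), 4** | $\tilde O(\Lambda^{1/4}\sqrt{dT}/K)$ | $\tilde O((1+\Lambda^{1/4}/K)\sqrt{dT})$ | intractable |
| | **Theorems 2(b), 4** | $O(\sqrt{mdT\log T}/K)$ | $O((1+\sqrt m/K)\sqrt{dT\log T})$ | polynomial time |

We answer both questions. Our contributions are the following.

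- Under uniform rewards, we prove upper and lower bounds that match in all five parameters up to logarithmic factors (Theorems 1 and 2). The number of items enters only through $N/K$.
- Under non-uniform rewards, we show that the minimax regret grows by one additive term, which does not depend on $N$ (Theorems 3 and 4).
- We give an efficient variant with no lower-order term and no dependence on the curvature constant $\kappa$ of [13]. It matches our lower bounds up to a universal constant at both ends of the range of $N$.

## 2 Related Work

**Lower bounds for MNL bandits.** Chen and Wang [4] settled the non-contextual problem. With contexts, the bounds of [5] and [13] use a number of items exponential in $d$, so they do not apply to smaller catalogues.

**Upper bounds for contextual MNL bandits.** The bounds in [13, 14, 18] allow adversarial contexts and are linear in $d$. Lee and Oh [14] sharpened [13] in the logarithms, the parameter norm and the reward variance. Rates of order $\sqrt{dT}$ appear in [8, 17, 21]. Those analyses need the observed choices to be independent given the features, which can be arranged when contexts do not react to the past. Theorem 1 rules out such a rate for adaptive contexts when $K$ is small and $N$ is large.

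**Linear bandits with adaptive action sets.** The closest work in technique is by Jin [12]. For linear bandits with $M$ actions and Gaussian noise, Jin proved that the minimax regret is $\min\{M,d\log M,d^2\}^{1/4}\sqrt{dT}$ up to logarithmic factors. We take two ideas from that paper: experts that repair a regression estimate, and a hard instance that plants a good action along the posterior error, including its product form. Gaining a factor $\sqrt{\log T}$ from features of growing length is due to Li et al. [15].

These results do not transfer directly, because our action is a set, the feedback is one nonlinear comparison, and revenue is not additive. The main new steps here are:

- an information inequality for determinantal assortments (Lemma 2);
- an estimator that scores all experts from one choice (Lemma C.3);
- a reduction from revenue maximization to ranking (Lemma 3);
- a simulation of MNL feedback from Gaussian observations (Appendix B).

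## 3 Problem Setting

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_H^2=x^\top Hx$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A tilde also hides powers of $\log(dKT)$, but not of $\log N$. The Euclidean unit ball of $\mathbb R^d$ is $\mathcal W$, and $\mathrm{Proj}_H$ is the projection onto $\mathcal W$ in $\|\cdot\|_H$. Ties are broken by fixed rules.

**Contextual MNL bandits.** The learner knows $d$, $T\ge2$, $N\ge K\ge2$ and $v_0>0$. In round $t$ it sees features $x_{ti}$ and rewards $r_{ti}$ for $i\in[N]$, and offers a set $S_t$ of at most $K$ items. It then observes $c_t\sim p_t(\cdot|S_t,w^\star)$, where

$$p_t(i|S,w)=\frac{e^{x_{ti}^\top w}}{v_0+\sum_{j\in S}e^{x_{tj}^\top w}}\quad(i\in S),\qquad p_t(0|S,w)=\frac{v_0}{v_0+\sum_{j\in S}e^{x_{tj}^\top w}}.$$

Let $X_t$ be the matrix with rows $x_{ti}^\top$, and put $x_{t0}=0$ and $r_{t0}=0$. The revenue and the regret are

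$$R_t(S,w)=\sum_{i\in S}p_t(i|S,w)r_{ti},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{|S|\le K}R_t(S,w^\star)-R_t(S_t,w^\star)\Big).$$

**Assumption 1 (Boundedness, as in [13]).** $\|w^\star\|_2\le1$, $\|x_{ti}\|_2\le1$ and $r_{ti}\in[0,1]$.

An environment consists of a fixed $w^\star$ and a rule that generates features and rewards from $w^\star$, the past, and private randomness. Let $\mathfrak R^{\rm nu}$ be the minimax value of $\mathbb E[\mathrm{Reg}_T]$ over all environments. Let $\mathfrak R^{\rm u}$ be its value over environments with $r_{ti}\equiv1$.

Our bounds use the quantities

$$a=\frac K{v_0+K},\quad b=\frac{v_0}{v_0+K},\quad \rho=b\sqrt a,\quad \tau_k=\frac{\sqrt{v_0k}}{v_0+k},\quad \tau=\max_{k\in[K]}\tau_k,$$

$$M=N/K,\quad m=\min\{M,d\},\quad \Lambda=\min\{M,\ d\log_2(2M),\ d^2\},\quad \Gamma=d\log T.$$

For $v_0=1$ we have $\rho\asymp1/K$ and $\tau=1/2$.

## 4 Gaps in the Existing Upper and Lower Bounds

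Let $p^0_S=p_t(\cdot|S,0)$. For $f\in\mathbb R^N$, set $f_0=0$ and define

$$I_S(f)=\mathrm{Var}_{i\sim p_S^0}(f_i).$$

This measures what one choice from $S$ reveals about a change $f$ in the utilities.

**Dependence on $K$ and $v_0$.** Under uniform rewards, an average utility gap $\epsilon$ costs about $ab\,\epsilon$ per round. With $K$ identical items only the outside option is informative, and $I_S\asymp ab\,\epsilon^2$. This leads to the factor $\sqrt{ab}$ of [13]. With diverse items one can have $I_S\asymp a\epsilon^2$, and the factor becomes $ab/\sqrt a=\rho$.

Consequently, Theorems 1 and 3 of [13] cannot hold with constants independent of $K$. Take $v_0=1$, $K=d$ and $T=d^7$. Those theorems assert $\Omega(\sqrt{dT})$ and $\Omega(d\sqrt T)$. Our Theorems 2(b) and 4 give $O(\sqrt{T\log T})$ and $O(\sqrt{dT\log T})$ for every $N$.

The discrepancy comes from Lemma D.2 of [13]. Its proof applies the chain rule for KL divergence to $K$ copies of the best offered item, and not to the assortment actually offered. That replacement lowers the regret, but it can also lower the information. The proof of their Theorem 3 reuses the argument. Their upper bounds are unaffected.

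**Dependence on $N$ and on the rewards.** With non-uniform rewards, the learner must choose a revenue threshold and rank the items that compete for the last slots. The threshold is a single number, and learning it costs about $\tau\sqrt{dT}$. Ranking behaves like a linear bandit with $N/K$ actions, scaled by $\rho$. Only the second cost depends on $N$.

## 5 Algorithms and Main Results

### 5.1 Lower Bound under Uniform Rewards

**Theorem 1 (Lower bound, uniform rewards).** There is a universal $C_0$ such that, if $d\ge5$, $N\ge2K$ and $T\ge C_0d^5/\tau^4$, then

$$\mathfrak R^{\rm u}\gtrsim\rho\,(\Lambda/\log d)^{1/4}\sqrt{dT\log T}.$$

The factor $\log d$ can be omitted if $M\le d$ or $M\ge2^{d/4}$.

**Discussion of Theorem 1.** The bound grows as $(N/K)^{1/4}$ until $N/K$ reaches $d$, and only logarithmically afterwards. For $v_0=1$ and exponentially many items it equals $d\sqrt{T\log T}/K$, which exceeds the bound of [5] by $\sqrt{\log T}$. Appendix B contains the proof.

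### 5.2 Upper Bounds under Uniform Rewards

**Online parameter estimation.** Let $\mathbb E_t$ condition on everything up to and including the features and rewards of round $t$. Define the symmetric matrix $G_t$ by $w^\top G_tw=\mathbb E_t[I_{S_t}(X_tw)]$. The learner can compute $G_t$, since it chooses the law of $S_t$. With $\ell_t(w)=-\log p_t(c_t|S_t,w)$, we use an online Newton step [9], similar to the update in [13]:

$$H_1=I_d,\qquad H_{t+1}=H_t+G_t,\qquad U_t(w)=\mathrm{Proj}_{H_{t+1}}\big(w-e^2H_{t+1}^{-1}\nabla\ell_t(w)\big).$$

The base estimate is $\hat w_1=0$, $\hat w_{t+1}=U_t(\hat w_t)$. The next lemma also allows moves toward $w^\star$ between updates.

**Lemma 1 (Estimation error).** Let $w_1^-=0$ and $w_{t+1}^-=U_t(w_t)$. Suppose that $w_t\in\mathcal W$ is determined by the conditioning in $\mathbb E_t$, and that $\phi_t:=\|w_t^--w^\star\|_{H_t}^2-\|w_t-w^\star\|_{H_t}^2\ge0$. Then $\sum_t\mathrm{tr}(H_t^{-1}G_t)\le4\Gamma$, and

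$$Y:=\max_{t\le T}\|w_t-w^\star\|_{H_t}^2+\sum_{t=1}^T\big(\|w_t-w^\star\|_{G_t}^2+\phi_t\big)\quad\text{satisfies}\quad\mathbb E[Y^2]\lesssim\Gamma^2.$$

**Determinantal assortments.** Let $\mathcal M=\{\mu\in[0,1/K]^N:\sum_i\mu_i=1\}$. By the Schur–Horn theorem [10], for each $\mu\in\mathcal M$ there is a rank-$K$ orthogonal projection $\Pi$ with diagonal $K\mu$. The weights $\det\Pi_{SS}$ define a law $\mathrm{DPP}(\mu)$ on $K$-subsets. Under this law, $\Pr(i\in S)=\Pi_{ii}$ and $\Pr(i,j\in S)=\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2$ for $i\ne j$ [11]. The construction is the sampling design of Loonis and Mary [16].

**Lemma 2 (Information in a determinantal assortment).** For all $f\in\mathbb R^N$, $\ \mathbb E_{S\sim\mathrm{DPP}(\mu)}[I_S(f)]\ge\frac a2\mathrm{Var}_\mu(f)$.

**Ranking problems.** A ranking problem consists of a face $\mathcal M'$ of $\mathcal M$ and known offsets $o\in[-2,2]^N$. A *ranker* answers with some $\mu\in\mathcal M'$, whose loss is

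$$\mathrm{gap}(\mu)=\max_{\mu'\in\mathcal M'}\langle\mu'-\mu,\ o+X_tw^\star\rangle\in[0,6].$$

> **Algorithm 1 (DPP-MNL).** For $t=1,\dots,T$:
> 1. Observe the features and rewards.
> 2. *(Repair ranker only; a warm-up as in [14].)* If $\max_i\|x_{ti}\|^2_{H_t^{-1}}>\varepsilon$, offer a maximizing item alone and go to step 4.
> 3. Under uniform rewards, obtain the ranker's answer $\mu_t$ to $(\mathcal M,0)$ and offer $S_t\sim\mathrm{DPP}(\mu_t)$. Under non-uniform rewards, use the planner of Section 5.3.
> 4. Observe $c_t$, and update $H_t$, $\hat w_t$ and the ranker.

We call $t$ a *ranking round* if $S_t$ is drawn from $\mathrm{DPP}(\mu_t)$ for an answer $\mu_t$ of the ranker. Let $\chi_t$ be the indicator of this event, and let $\mathrm{gap}_t=\chi_t\,\mathrm{gap}(\mu_t)$. We use two rankers.

**The repair ranker.** Put $n_0=\min\{N^2,5^d\}$ and $\ell=\log(2Tn_0)$, and set

$$A=(m\ell)^{1/4},\quad \gamma=A\sqrt{\frac{aT}\Gamma},\quad \varepsilon=\frac{\ell}{A^2\Gamma},\quad \eta=\min\Big\{\frac16,\sqrt{\frac{a\Gamma\ell}{A^2mT}}\Big\}.$$

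*Experts.* Let $W_{ij}=\|x_{ti}-x_{tj}\|^2_{H_t^{-1}}$. If $N^2\le5^d$, let $\mathcal Z_t$ list the vectors $H_t^{-1}(x_{ti}-x_{tj})/\sqrt{W_{ij}}$ with $W_{ij}>0$. Otherwise, let it list a $1/2$-net of the unit sphere of $\|\cdot\|_{H_t}$ with at most $5^d$ points.

Following [12], an expert is a word $\omega$ of length $|\omega|\le4T^2$ over the alphabet $[T]\times[n_0]$. It keeps its own estimate, initially $0$. In round $t$, it reads its letters of the form $(t,j)$ in order. For each one it applies the repair $w\mapsto\mathrm{Proj}_{H_t}(w+Az)$, where $z$ is the $j$-th element of $\mathcal Z_t$, if that element exists. The result is $w_t^\omega$, and after the round the expert applies $U_t$. The initial weights are $q_1(\omega)\propto(2Tn_0)^{-|\omega|}$.

*Answer.* The function $V_t(\mu)=\frac12\mu^\top W\mu=\mathrm{tr}(H_t^{-1}\mathrm{Cov}_{i\sim\mu}(x_{ti}))$ is concave on $\mathcal M$. The ranker answers

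$$\mu=\sum_\omega q_t(\omega)\mu^\omega,\qquad \mu^\omega\in\arg\max_{\mu'\in\mathcal M'}\ \langle\mu',o+X_tw_t^\omega\rangle+\gamma V_t(\mu').$$

*Weights.* The weights change only in ranking rounds. Let $\hat p_S=p_t(\cdot|S,\hat w_t)$. Give the column space $\mathcal V$ of $X_t$ the semi-inner product $(f,f')_*=\mathbb E_{S\sim\mathrm{DPP}(\mu)}\mathrm{Cov}_{\hat p_S}(f,f')$. Choose $h^\omega\in\mathcal V$ with $(h^\omega,f)_*=\langle\mu^\omega-\mu,f\rangle$ for all $f\in\mathcal V$; Lemma C.3 shows that it exists. Define

$$\hat g(\omega)=\langle\mu^\omega-\mu,\ o+X_t\hat w_t\rangle+h^\omega_{c_t}-\mathbb E_{i\sim\hat p_{S_t}}[h_i^\omega],$$

$$B(\omega)=2\eta\gamma V_t(\mu^\omega)+120\eta^2(1+\|h^\omega\|_*^2),\qquad \Omega_t(\omega)=1+\eta\hat g(\omega)+\eta^2\hat g(\omega)^2+4B(\omega),$$

and set $q_{t+1}\propto q_t\,\Omega_t$. This is an EXP4-type update [2] with a variance bonus [22] and Catoni's influence function [3]. All weights stay positive, since $\Omega_t\ge3/4$.

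**The barrier ranker.** Let $J$ be the set of coordinates that are not identically zero on $\mathcal M'$. Put $\bar x_i=(x_{ti},1)$ and $\gamma'=\sqrt{\Gamma/(amT)}$. This ranker maximizes $\langle\mu,o+X_t\hat w_t\rangle+\gamma'\mathcal B(\mu)$ over $\mathcal M'$, where

$$\mathcal B(\mu)=\frac1K\sum_{i\in J}\log\mu_i\quad\text{if }M\le d,\qquad \mathcal B(\mu)=\log\det\sum_{i\in J}\mu_i\bar x_i\bar x_i^\top\quad\text{if }M>d.$$

The determinant is taken on the span of $\{\bar x_i\}_{i\in J}$. Both barriers come from [6], and Zhang and Luo [20] applied the first to inclusion probabilities.

**Theorem 2 (Upper bounds, uniform rewards).** Algorithm 1 satisfies the following bounds.

(a) With the repair ranker,
$$\mathbb E[\mathrm{Reg}_T]\lesssim\rho\,\big(\Lambda\log(dKT)\big)^{1/4}\sqrt{dT\log T}+\frac{\sqrt m\,d^2\log^2T}{\tau_1^2}.$$

(b) With the barrier ranker, $\ \mathbb E[\mathrm{Reg}_T]\lesssim\rho\sqrt{m\,dT\log T}$.

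**Discussion of Theorem 2.** Assume the conditions of Theorem 1 and $T\ge d^4/(\rho^2\tau_1^4)$. For $v_0=1$, the horizon conditions amount to $T\gtrsim d^5+d^4K^2$. Then part (a) gives

$$\mathfrak R^{\rm u}=\tilde\Theta\big(\rho\,\Lambda^{1/4}\sqrt{dT}\big).$$

For $v_0=1$ and polynomial $N$, the gain over [13] is at least $d^{1/4}\sqrt K$ up to logarithms. It reaches $\sqrt{dK}$ when $N=O(K)$.

Under the conditions of Theorem 1, part (b) is exact up to constants at both ends of the range of $N$:

$$\mathfrak R^{\rm u}\asymp\rho\sqrt{dT\log T}\quad\text{if }M=O(1),\qquad \mathfrak R^{\rm u}\asymp\rho\,d\sqrt{T\log T}\quad\text{if }M\ge2^{d/4}.$$

Appendix C contains the proof.

**Remark 1 (Computation).** With the barrier ranker, a round consists of one concave maximization in $N$ variables, one determinantal sample and one projection. The cost is polynomial in $N$ and $d$ and independent of $t$. As in [13], we treat convex programs as solved exactly. The repair ranker, like the algorithms of [12], keeps exponentially many experts.

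### 5.3 Lower and Upper Bounds under Non-Uniform Rewards

**Theorem 3 (Lower bound, non-uniform rewards).** Under the conditions of Theorem 1,
$$\mathfrak R^{\rm nu}\gtrsim\mathfrak R^{\rm u}+\tau\sqrt{dT\log T}.$$

**Discussion of Theorem 3.** When $v_0\le K$, the second term arises even if all items share one feature vector, so that comparisons between items reveal nothing. Appendix E contains the proof.

**The planner.** We drop the index $t$ and sort the items so that $r_1\ge\dots\ge r_N$. Put $\hat v_i=e^{x_i^\top\hat w}$, $\hat R=R(\cdot,\hat w)$ and $\nu=\tau\sqrt{\Gamma/T}$. Define

$$\hat\lambda=\max_{k\in[K]}\hat R([k]),\quad \bar\lambda=\max\{\hat\lambda,r_K\},\quad \hat k=\#\{i\le K:r_i\ge\bar\lambda\}\ge1,\quad \Delta_k=\bar\lambda-\hat R([k])\ge0.$$

*Exploration.* Let $\mathcal K=\{\min(2^j,\hat k):j\ge0\}$. For each $k\in\mathcal K$, offer $[k]$ with the inverse-gap probability [1, 7]

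$$\pi_k=\frac{\tau_k^2}{2\sum_{k'\in\mathcal K}\tau_{k'}^2}\cdot\frac{\nu}{\nu+\Delta_k}.$$

With the remaining probability, which is at least $1/2$, make the main draw.

*Main draw.* If $\hat\lambda\ge r_K$, offer $[\hat k]$. Otherwise, attach a ranking problem to each threshold $\lambda<r_K$ using the ratios $y_i=(r_i-\lambda)/(r_K-\lambda)$:

- If $y_i>e^2$, require $\mu_i=1/K$ and set $o_i=0$.
- If $y_i<e^{-2}$, require $\mu_i=0$ and set $o_i=0$.
- Otherwise, leave $\mu_i$ free and set $o_i=\log y_i$.

The uniform law on $[K]$ is always feasible. For $\lambda=r_K$ we make it the only feasible point, with $o=0$.

Let $\lambda_0<\dots<\lambda_n=r_K$ be equally spaced, with $n=\lceil1/\nu\rceil$ and $r_K-\lambda_0=r_Kv_0/(v_0+e^{-3}K)$. Let $\mu^j$ be the ranker's answer at $\lambda_j$, and put

$$\Psi_j=K\sum_i\mu_i^j\hat v_i(r_i-\lambda_j)-v_0\lambda_j.$$

Then $\Psi_0\ge e^{-3}K(r_K-\lambda_0)-v_0\lambda_0=0$. Also $\Psi_n<0$, because $\hat R([K])<r_K$. Bisection therefore finds $j$ with $\Psi_j\ge0>\Psi_{j+1}$. Draw $j'\in\{j,j+1\}$ so that $\mathbb E[\Psi_{j'}]=0$, and offer $S_t\sim\mathrm{DPP}(\mu^{j'})$. The ranker updates only on the problem $j'$.

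**Lemma 3 (Reduction to ranking).** In every round in which the planner is used,

$$\mathbb E_t\Big[\max_{|S|\le K}R_t(S,w^\star)-R_t(S_t,w^\star)\Big]\lesssim\nu+\frac{\tau^2}\nu\|\hat w_t-w^\star\|_{G_t}^2+ab\,\mathbb E_t[\mathrm{gap}_t].$$

**Theorem 4 (Upper bounds, non-uniform rewards).** For arbitrary rewards in $[0,1]$, both bounds of Theorem 2 hold after adding $\tau\sqrt{dT\log T}$ to their right-hand sides.

**Discussion of Theorem 4.** Under the conditions in the discussion of Theorem 2,

$$\mathfrak R^{\rm nu}=\tilde\Theta\big((\tau+\rho\Lambda^{1/4})\sqrt{dT}\big).$$

For $v_0=1$ this is $\tilde\Theta(\sqrt{dT})$ whenever $N\le K^5$, and also whenever $N$ is polynomial and $K\ge d^{1/4}$. In these regimes the gain over [13] is a factor $\sqrt d$.

The barrier variant is optimal up to a constant if $M=O(1)$, if $M\ge2^{d/4}$, or if $\rho\sqrt m\lesssim\tau$. For $v_0=1$, the last case includes all $2K\le N\le K^3$. Bisection multiplies the cost in Remark 1 by $O(\log(T/\tau))$. Appendix F contains the proof.

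## 6 Conclusion

For $N\ge2K$ and long horizons, we characterized the minimax expected regret of contextual MNL bandits with adaptive contexts, under both reward structures. The characterization is exact up to constants when $N/K$ is bounded or exponential in $d$, and up to logarithmic factors in between. We do not know whether the rate in between is attainable in polynomial time. Tight bounds for short horizons, for $N<2K$ and for large $\|w^\star\|_2$ are not addressed here.

## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

[4] X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. Oper. Res. Lett., 2018.

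[5] X. Chen, Y. Wang and Y. Zhou. Dynamic assortment optimization with changing contextual information. JMLR, 2020.

[6] D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[7] D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[8] Y. Han, J. Blanchet and Z. Zhou. Improved confidence regions and optimal algorithms for online and offline linear MNL bandits. NeurIPS, 2025.

[9] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[10] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. Amer. J. Math., 1954.

[11] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. Probability Surveys, 2006.

[12] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

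[13] J. Lee and M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. NeurIPS, 2024. arXiv:2405.09831.

[14] J. Lee and M. Oh. Improved online confidence bounds for multinomial logistic bandits. ICML, 2025.

[15] Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.

[16] V. Loonis and X. Mary. Determinantal sampling designs. J. Statist. Plann. Inference, 2019.

[17] M. Oh and G. Iyengar. Multinomial logit contextual bandits: provable optimality and practicality. AAAI, 2021.

[18] N. Perivier and V. Goyal. Dynamic pricing and assortment under a contextual MNL demand. NeurIPS, 2022.

[19] P. Rusmevichientong, Z.-J. M. Shen and D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. Oper. Res., 2010.

[20] M. Zhang and H. Luo. Contextual multinomial logit bandits with general value functions. arXiv:2402.08126, 2024.

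[21] Y. Zhang, Y. Han, H. Shan, J. Blanchet and Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.

[22] J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.

# Appendix

## A Properties of the MNL Model

We use three elementary facts throughout.

- If $p\ge cq$ pointwise, then $\mathrm{Var}_p\ge c\,\mathrm{Var}_q$, because $\mathrm{Var}_p(f)=\min_z\mathbb E_p(f-z)^2$.
- For utilities in $[-1,1]$, every choice probability is within a factor $e^2$ of the corresponding entry of $p_S^0$.
- We have $1-p^0_S(0)\le a$, and hence $I_S(f)\le a\|f\|_\infty^2$.

**Lemma A.1.** Let $p,p'$ be the choice laws on $S\cup\{0\}$ for utilities $u,u'\in[-1,1]^N$. Put $\delta=u'-u$, $\bar\delta_i=\delta_i-\mathbb E_p\delta$ and $\zeta_i=p'_i/p_i-1-\bar\delta_i$. Then:

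1. $\mathbb E_{p'}\delta-\mathbb E_p\delta\ge e^{-2}I_S(\delta)$.
2. $\mathbb E_p\zeta^2\lesssim\|\delta\|_\infty^2I_S(\delta)$.
3. $\mathrm{KL}(p'\|p)\lesssim I_S(\delta)$, and $(\mathbb E_{p'}f-\mathbb E_pf)^2\lesssim\mathrm{Var}_p(f)\,I_S(\delta)$ for all $f$.

*Proof.* Along the segment from $u$ to $u'$, the derivative of the mean of $\delta$ is its variance. That variance is at least $e^{-2}I_S(\delta)$, which gives part 1.

Next, $p_i'/p_i=e^{\bar\delta_i}/\mathbb E_pe^{\bar\delta}$. Since $|\bar\delta_i|\le2\|\delta\|_\infty\le4$, we have $0\le\mathbb E_pe^{\bar\delta}-1\lesssim\mathrm{Var}_p(\delta)$. Thus $|\zeta_i|\lesssim\bar\delta_i^2+\mathrm{Var}_p(\delta)$ and $\mathbb E_p\zeta^2\lesssim\mathbb E_p\bar\delta^4$, which gives part 2.

Finally, $\chi^2(p'\|p)=\mathbb E_p(\bar\delta+\zeta)^2\lesssim I_S(\delta)$. Part 3 follows from $\mathrm{KL}\le\chi^2$ and Cauchy–Schwarz. ∎

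**Lemma A.2.** Suppose the rewards are uniform. Let $u=X_tw^\star$, let $S^\star$ consist of $K$ items of largest utility, and let $|S|=K$. Then
$$R_t(S^\star,w^\star)-R_t(S,w^\star)\asymp\frac{ab}K\Big(\sum_{i\in S^\star}u_i-\sum_{i\in S}u_i\Big).$$

*Proof.* The left side equals $v_0(\sum_{S^\star}e^{u_i}-\sum_Se^{u_i})$ divided by the two MNL denominators, each of order $v_0+K$. Match $S^\star\setminus S$ with $S\setminus S^\star$. Each matched pair $(i,j)$ has $u_i\ge u_j$, so $e^{u_i}-e^{u_j}\asymp u_i-u_j$. ∎

*Proof of Lemma 2.* Let $\bar f=f-\mathbb E_\mu f$ and $F=\mathrm{diag}(\bar f)$. The inclusion probabilities give

$$\mathbb E\Big(\sum_{i\in S}\bar f_i\Big)^2=\sum_i\Pi_{ii}\bar f_i^2+\sum_{i,j}(\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2)\bar f_i\bar f_j=K\,\mathrm{Var}_\mu(f)-\|\Pi F\Pi\|_{\rm Fr}^2.$$

Hence $\mathbb E[\mathrm{Var}_{\mathrm{Unif}(S)}(f)]\ge(1-1/K)\mathrm{Var}_\mu(f)$. The lemma follows from $p_S^0\ge a\,\mathrm{Unif}(S)$ and $K\ge2$. ∎

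## B Proof of Theorem 1

The horizon condition gives $(\tau^2T)^2\ge C_0d^5T$ and $\tau^2T\ge C_0d^5$. Since $a\ge\tau^2$, for $C_0\ge1$ we obtain

$$aT\ge\tau^2T\ge\sqrt{C_0}\,\max\{d^2T^{1/2},\ d^4T^{1/10}\}.\tag{B.1}$$

Fix integers $k\ge1$ and $s\ge2$ with $s^k\le M$ and $ks\le(d-1)/2$. We will prove

$$\mathfrak R^{\rm u}\gtrsim\rho\,(k^2s)^{1/4}\sqrt{dT\log T}.\tag{B.2}$$

We first analyze an ideal process with an exactly Gaussian posterior, and then compare it with an MNL environment. Symbols introduced in this appendix are local to it.

### B.1 Adversarial Construction

We use $P$ phases of $n$ rounds each, and show zero features in any leftover rounds. The parameters are

$$P=\Big\lceil\frac{d\log T}{1600\,k\sqrt s}\Big\rceil,\quad n=\Big\lfloor \frac TP\Big\rfloor,\quad \epsilon^2=\frac{2^{-14}k\sqrt s}{an},\quad \varkappa^2=\frac{128}{128+\sqrt s},\quad A^2=\varkappa^2ks.$$

By (B.1), $Pn\asymp T$ and $\epsilon^2\asymp d\log T/(aT)$. Also $\frac12k\sqrt s\le A^2\le128k\sqrt s$.

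For $\alpha\in[s]^k$, define the unit vector $\psi_\alpha=k^{-1/2}\sum_{j\le k}\mathbf e_{j,\alpha_j}\in\mathbb R^{ks}$. Give every item a label $\alpha$ so that each label is used at least $K$ times. Draw $\theta\sim\mathcal N(0,(\eta_0/d)I_{d-1})$, where $\eta_0$ is a small constant, and put $w^\star=(\theta,1/2)$.

**Features of a phase.** The *extended history* $\mathcal G$ consists of the learner's history and the variables $z,\alpha^\star,O,i_t,y_t$, defined below, from earlier phases. Suppose that $\theta\mid\mathcal G\sim\mathcal N(\bar\theta,\Sigma)$.

Let $D$ be the diagonal matrix of the $ks$ smallest eigenvalues of $\Sigma^{-1}$. Let the columns of $Q$ be corresponding orthonormal eigenvectors, and put $L=QD^{1/2}$. Then

$$\|D\|\le\frac{2\,\mathrm{tr}(\Sigma^{-1})}{d-1},\qquad \xi:=L^\top(\theta-\bar\theta)\sim\mathcal N(0,I_{ks})\ \text{ given }\mathcal G.$$

Draw $z\sim\mathcal N(\varkappa\xi,(1-\varkappa^2)I)$ and a uniform label $\alpha^\star$. Draw $O$ uniformly among the orthogonal matrices with $O\psi_{\alpha^\star}=z/\|z\|$. Given $\mathcal G$, we can write $\xi=\varkappa z+\sqrt{1-\varkappa^2}\,g$, where $z$ and $g$ are independent standard Gaussians. By rotation invariance, $\|z\|$, $O$, $\alpha^\star$ and $g$ are then independent.

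Throughout the phase, items with label $\alpha$ have the feature $(f_\alpha,-2f_\alpha^\top\bar\theta)$, where $f_\alpha=\epsilon LO\psi_\alpha$. Their utility is

$$u_\alpha=\epsilon\varkappa\|z\|\langle\psi_\alpha,\psi_{\alpha^\star}\rangle+\epsilon\sqrt{1-\varkappa^2}\,\langle\psi_\alpha,O^\top g\rangle.\tag{B.3}$$

**Ideal feedback.** Given $S_t$, draw $i_t\sim p^0_{S_t}$ and $y_t\sim\mathcal N(u_{i_t},1/(2\pi))$, with $u_0=0$. If $y_t>0$, set $c_t=i_t$. Otherwise draw $c_t$ afresh from $p^0_{S_t}$. The ideal process ignores the norm constraints, and we extend the policy arbitrarily to inputs that violate them.

The likelihood of a phase depends on $\theta$ only through the linear Gaussian observations $z$ and $y_t$. The posterior therefore remains Gaussian. With $f_0=0$, its precision increases by

$$\frac{128}{\sqrt s}LL^\top+2\pi\sum_tf_{i_t}f_{i_t}^\top.\tag{B.4}$$

### B.2 Main Proof of Theorem 1

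Pad each $S_t$ to a $K$-set $\bar S_t$ by a fixed rule. Let $u_t$ be the utility vector of round $t$, and put
$$Z=\sum_{t\le Pn}\Big(\max_iu_{ti}-\frac1K\sum_{i\in\bar S_t}u_{ti}\Big)\ge0.$$
The process *aborts* at the outset if $\|\theta\|>1/2$. It aborts at the start of a phase if $\|\bar\theta\|>1/2$ or $\epsilon^2\|D\|>1/4$. Assumption 1 holds until an abort.

**Lemma B.1.** In the ideal process, $\mathbb EZ\ge Pn\epsilon A/8$, $\ \mathbb EZ^2\lesssim(Pn\epsilon A)^2$ and $\mathbb E\|u_t\|_\infty^4\lesssim(\epsilon A)^4$.

**Lemma B.2.** The ideal process aborts with probability $\lesssim\eta_0+1/(\eta_0\sqrt{C_0})$.

**Lemma B.3.** If $\|u\|_\infty\le1$, the ideal law $\tilde p$ and the MNL law $p$ of $c_t$ satisfy $\mathrm{KL}(\tilde p\|p)\lesssim a\|u\|_\infty^4$.

*Proof of Theorem 1.* Define a real environment as follows. The choice $c_t$ follows the MNL model. The adversary then draws $(i_t,y_t)$ from their ideal conditional law given $(c_t,S_t,u_t)$. It computes $\bar\theta$, $\Sigma$ and the features by the ideal formulas. After an abort it shows zero features, and if $\|\theta\|>1/2$ it uses $w^\star=0$.

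Stop both processes at an abort. They differ only in the conditional laws of the $c_t$. By the chain rule, Lemmas B.1 and B.3, and (B.1), their KL divergence is

$$\lesssim aT(\epsilon A)^4\lesssim\frac{d^4\log^2T}{aT}\lesssim\frac1{\sqrt{C_0}}.$$

By Pinsker's inequality and Lemma B.2, the two processes can be coupled to agree and not abort, except on an event of some probability $\varepsilon_0$. We can make $\varepsilon_0$ as small as we wish by choosing $\eta_0$ small and then $C_0$ large. Cauchy–Schwarz and Lemma B.1 then give

$$\mathbb E_{\rm real}[Z\,\mathbb 1\{\text{no abort}\}]\ge\mathbb EZ-\sqrt{\varepsilon_0\,\mathbb EZ^2}\ge Pn\epsilon A/16.$$

Padding only increases revenue, and the best label has at least $K$ copies. By Lemma A.2, the expected regret is therefore $\gtrsim ab\,T\epsilon A\asymp\rho A\sqrt{dT\log T}$. Some fixed $\theta$ attains at least this average, which proves (B.2).

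It remains to choose $k$ and $s$. Let $\bar d=\lfloor(d-1)/2\rfloor\ge\max\{2,0.3d\}$.

- If $M\le d$, take $k=1$ and $s=\min\{\lfloor M\rfloor,\bar d\}$. Then $k^2s\gtrsim M$.
- If $M\ge2^{d/4}$, take $s=2$ and $k=\lfloor\bar d/2\rfloor$. Then $k^2s\gtrsim d^2$.
- Otherwise, take $k=\lfloor\log M/\log d\rfloor\in[1,d/9]$ and $s=\lfloor\bar d/k\rfloor\in[2,d]$. Then $s^k\le M$ and $k^2s\gtrsim d\log M/\log d$. ∎

### B.3 Proofs of Lemmas for Theorem 1

*Proof of Lemma B.1.* Fix a phase and $j\in[k]$. Among the $nK$ slots of the padded assortments, let $F_j$ be the fraction whose label agrees with $\alpha^\star$ in position $j$. Condition on $\mathcal G$, $\|z\|$, $O$, $g$ and the other positions of $\alpha^\star$. The features are then fixed, and $\alpha_j^\star$ is uniform on $[s]$.

Let $\mathbb P_l$ be the law of the phase when $\alpha_j^\star=l$. Let $\mathbb P_0$ be its law when the term $\epsilon\varkappa\|z\|\mathbb 1\{\alpha_j=\alpha^\star_j\}/k$ is deleted from (B.3). Each round with $i_t\ne0$ contributes to the divergence for exactly one $l$, so

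$$\sum_{l\in[s]}\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le\pi an(\epsilon\varkappa\|z\|/k)^2.$$

By the inequalities of Pinsker and Jensen, the conditional mean of $F_j$ is at most

$$\frac1s+\sqrt{\frac{\pi an}{2s}}\,\frac{\epsilon\varkappa\|z\|}k\le\frac12+\frac{\|z\|}{8\sqrt{ks}}.$$

Since $\mathbb E\|z\|\ge\sqrt{2ks/\pi}$ and $\mathbb E\|z\|^2=ks$, we get $\mathbb E[\|z\|(1-F_j)]\ge\sqrt{ks}/4$.

Now compare the offered items with the label $\alpha^\star$. The first term of (B.3) contributes at least $n\epsilon A/4$ in expectation over the phase. The second term has mean zero at $\alpha^\star$. Because $\log s\le\sqrt s$, its expected maximum over labels is at most $\epsilon\sqrt{(1-\varkappa^2)2k\log s}\le\epsilon A/8$. Summing over phases proves the first claim.

The largest absolute value of $s^k$ standard Gaussians has $L^4$ norm $\lesssim\sqrt{k\log s}$, and $\|z\|$ has $L^4$ norm $\lesssim\sqrt{ks}$. This gives the third claim. The second follows from $Z\le2\sum_t\|u_t\|_\infty$. ∎

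*Proof of Lemma B.2.* The successive posterior means, followed by $\theta$, form a martingale. By Doob's inequality, one of them has norm above $1/2$ with probability at most $4\mathbb E\|\theta\|^2\le4\eta_0$.

Given $\mathcal G$, the expected trace of (B.4) is at most

$$\|D\|\big(128k\sqrt s+2\pi an\epsilon^2\big)\le\frac{400k\sqrt s}d\,\mathrm{tr}(\Sigma^{-1}).$$

By the choice of $P$, the final precision has expected trace $\lesssim T^{1/4}d^2/\eta_0$. The trace is nondecreasing over phases. By Markov's inequality and (B.1), the probability that $\epsilon^2\|D\|>1/4$ in some phase is

$$\lesssim\frac{d^2T^{1/4}\log T}{\eta_0\,aT}\lesssim\frac1{\eta_0\sqrt{C_0}}.\qquad∎$$

*Proof of Lemma B.3.* The probability that $\mathcal N(u_i,1/(2\pi))$ is positive equals $\frac12+u_i+\varphi_i$, where $|\varphi_i|\lesssim u_i^2$. Writing $p^0=p^0_{S_t}$, we get

$$\tilde p_i/p_i^0=1+(u_i-\mathbb E_{p^0}u)+(\varphi_i-\mathbb E_{p^0}\varphi).$$

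Lemma A.1(2), applied to the utilities $0$ and $u$, gives $p_i/p^0_i=1+(u_i-\mathbb E_{p^0}u)+\zeta_i$ with $\mathbb E_{p^0}\zeta^2\lesssim a\|u\|_\infty^4$. Since $p\ge e^{-2}p^0$,

$$\mathrm{KL}(\tilde p\|p)\le\chi^2(\tilde p\|p)\lesssim I_{S_t}(\varphi)+\mathbb E_{p^0}\zeta^2\lesssim a\|u\|_\infty^4.\qquad∎$$

## C Proof of Theorem 2

### C.1 Main Proof of Theorem 2

We bound $\mathbb E\sum_t\mathrm{gap}_t$ by an argument that also covers the planner. Put $\delta_t=X_t(w^\star-\hat w_t)$. Lemma 2 gives $\mathbb E_t[\chi_t\mathrm{Cov}_{i\sim\mu_t}(x_{ti})]\preceq\frac2aG_t$. Lemma 1, with $w_t=\hat w_t$, then yields

$$\mathbb E\sum_t\chi_t\mathrm{Var}_{\mu_t}(\delta_t)\lesssim\frac\Gamma a,\qquad \mathbb E\sum_t\chi_tV_t(\mu_t)\lesssim\frac\Gamma a.\tag{C.1}$$

In a ranking round, let $\mathbb E'_t$ additionally condition on the planner's coin flips. Only $S_t\sim\mathrm{DPP}(\mu_t)$ and $c_t$ then remain random. Call $w$ *accurate* in round $t$ if $|(x_{ti}-x_{tj})^\top(w-w^\star)|\le2A\sqrt{W_{ij}}$ for all $i,j$.

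**Lemma C.1.** If $w_t^\omega$ is accurate, then $\mathrm{gap}(\mu^\omega)\le A^2/\gamma+2\gamma V_t(\mu^\omega)$.

**Lemma C.2.** There is a random word $\omega^\star$ with $\mathbb E|\omega^\star|\lesssim\Gamma/A^2$ such that, for every $t$, the estimate $w_t^{\omega^\star}$ is accurate and is determined by the conditioning in $\mathbb E_t$.

**Lemma C.3.** In a ranking round, the vectors $h^\omega$ exist. Put $g(\omega)=\langle\mu^\omega-\mu_t,o+X_tw^\star\rangle$. There is $0\le\beta_t\lesssim\|\delta_t\|_\infty^2\,\mathbb E'_tI_{S_t}(\delta_t)$ such that, for all $\omega$,

$$|\mathbb E'_t\hat g(\omega)-g(\omega)|\le\|h^\omega\|_*\sqrt{\beta_t},\qquad \mathbb E'_t\hat g(\omega)^2\le72+2e^4\|h^\omega\|_*^2.$$

Moreover, $\sum_\omega q_t(\omega)\hat g(\omega)=0$ almost surely, and $\sum_\omega q_t(\omega)\|h^\omega\|_*^2\le2e^2m/a$.

**Lemma C.4.** The answer $\mu$ of the barrier ranker satisfies $\mathrm{gap}(\mu)\le2m\gamma'+\mathrm{Var}_\mu(\delta_t)/(4\gamma')$.

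*Proof of Theorem 2(a).* We first show that, for $y\in\mathbb R$ and $B\in[0,1]$,

$$\log(1+y+y^2+4B)\ge y-y^2+B.\tag{C.2}$$

By concavity, the left side is at least $\frac12\log(1+2y+2y^2)+\frac12\log(1+8B)$. The second term is at least $B$. Since $(1+2y+2y^2)(1-2y+2y^2)\ge1$, the first is at least $-\frac12\log(1-2y+2y^2)\ge y-y^2$.

Consider a ranking round. The word $\omega^\star$ depends on the future, but $\Omega_t(\omega^\star)$ depends on the word only through $w_t^{\omega^\star}$. By Lemma C.2, we may therefore apply Lemma C.3 at $\omega^\star$.

If $B(\omega^\star)\le1$, then (C.2) and the inequality $\eta\|h\|_*\sqrt{\beta_t}\le\beta_t+\eta^2\|h\|_*^2/4$ give

$$\mathbb E'_t\log\Omega_t(\omega^\star)\ge\eta\big(g(\omega^\star)+2\gamma V_t(\mu^{\omega^\star})\big)-\beta_t\ge\eta\Big(\mathrm{gap}(\mu_t)-\frac{A^2}\gamma\Big)-\beta_t.$$

The last step uses $\mathrm{gap}(\mu_t)=\mathrm{gap}(\mu^{\omega^\star})+g(\omega^\star)$ and Lemma C.1. If $B(\omega^\star)>1$, the final bound still holds, because $\log\Omega_t(\omega^\star)\ge1\ge6\eta$.

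For the normalizing constant, Lemma C.3 and the concavity of $V_t$ give

$$\mathbb E'_t\log\sum_\omega q_t(\omega)\Omega_t(\omega)\le5\sum_\omega q_t(\omega)B(\omega)\lesssim\eta\gamma V_t(\mu_t)+\frac{\eta^2m}a.$$

Since $q_{T+1}(\omega^\star)\le1$, every sample path satisfies

$$\sum_t\chi_t\Big(\log\Omega_t(\omega^\star)-\log\sum_\omega q_t(\omega)\Omega_t(\omega)\Big)\le\log\frac1{q_1(\omega^\star)}\le(1+|\omega^\star|)\ell.$$

As $\ell\lesssim\Gamma$ and $A^2\lesssim\Gamma$, the right side has mean $\lesssim\Gamma\ell/A^2$.

Outside warm-up rounds, $\|\delta_t\|_\infty^2\le\varepsilon\|\hat w_t-w^\star\|_{H_t}^2$. Hence Lemma 1 gives $\mathbb E\sum_t\chi_t\beta_t\lesssim\varepsilon\,\mathbb EY^2\lesssim\Gamma\ell/A^2$. Combining these bounds with (C.1), we obtain

$$\mathbb E\sum_t\mathrm{gap}_t\lesssim\frac{A^2T}\gamma+\frac{\gamma\Gamma}a+\frac{\eta mT}a+\frac{\Gamma\ell}{\eta A^2}\lesssim A\sqrt{\frac{T\Gamma}a}+\Gamma^2.\tag{C.3}$$

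The term $\Gamma^2$ covers the case $\eta=1/6$.

A warm-up round has $\mathrm{tr}(H_t^{-1}G_t)>\tau_1^2\varepsilon$. There are thus at most $4\Gamma/(\tau_1^2\varepsilon)\le4\sqrt m\,\Gamma^2/\tau_1^2$ such rounds, each with regret at most $1$. By Lemma A.2, every other round has expected regret $\lesssim ab\,\mathrm{gap}_t$. Since $ab/\sqrt a=\rho$, it remains to check that $A^4=m\ell\lesssim\Lambda\log(dKT)$.

If $M\le d^2$, then $\ell\lesssim\log(dKT)$ and $m\le\Lambda$. If $M>d^2$, then $m\ell\lesssim d\log(KT)+d\min\{\log M,d\}\lesssim\Lambda\log(KT)$. ∎

*Proof of Theorem 2(b).* Lemma C.4 and (C.1) give

$$\mathbb E\sum_t\mathrm{gap}_t\lesssim m\gamma'T+\frac{\Gamma}{a\gamma'}\lesssim\sqrt{\frac{mT\Gamma}a}.\tag{C.4}$$

Multiplying by $ab$ and applying Lemma A.2 proves the claim. ∎

### C.2 Proofs of Lemmas for Theorem 2

Below, $\mu^\star$ attains the maximum in the definition of the gap.

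*Proof of Lemma C.1.* Write $\mu=\mu^\omega$ and $w=w_t^\omega$. First-order optimality gives

$$\langle\mu^\star-\mu,o+X_tw\rangle\le\gamma(\mu-\mu^\star)^\top W\mu.$$

Accuracy and the inequality $2A\sqrt{W_{ij}}\le A^2/\gamma+\gamma W_{ij}$ give

$$\langle\mu^\star-\mu,X_t(w^\star-w)\rangle=\sum_{i,j}\mu^\star_i\mu_j(x_{ti}-x_{tj})^\top(w^\star-w)\le\frac{A^2}\gamma+\gamma\mu^{\star\top}W\mu.$$

Adding the two displays proves the lemma. ∎

*Proof of Lemma C.2.* Suppose $w$ is not accurate. Then some $z\in\mathcal Z_t$ satisfies $z^\top H_t(w^\star-w)>A$. For the list of differences, take a violating pair in the appropriate order. For the net, note that inaccuracy forces $\|w-w^\star\|_{H_t}>2A$. Since $\|z\|_{H_t}=1$, the repair along $z$ lowers $\|w-w^\star\|^2_{H_t}$ by at least $A^2\ge1$.

Consider the process that, in each round, applies such repairs until its estimate is accurate, and applies $U_t$ after the round. Let $\omega^\star$ record its repairs. As $H_t\preceq TI_d$, there are at most $4T$ repairs per round, so $\omega^\star$ is an expert. Lemma 1 applies to this process, and $A^2|\omega^\star|\le\sum_t\phi_t\le Y$. ∎

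*Proof of Lemma C.3.* Write $\mu=\mu_t$. By Lemma 2, $\mathrm{Var}_\mu(f)\le\frac{2e^2}a\|f\|_*^2$. Each $\mu^\omega$ is supported within the support of $\mu$, so Cauchy–Schwarz gives

$$\langle\mu^\omega-\mu,f\rangle^2=\Big(\sum_i\mu_i^\omega(f_i-\mathbb E_\mu f)\Big)^2\le\frac{2e^2}a\|f\|_*^2\sum_{i:\mu_i>0}\frac{(\mu_i^\omega)^2}{\mu_i}.$$

Thus $h^\omega$ exists, and $\|h^\omega\|_*^2\le\frac{2e^2}{aK}\sum_{i:\mu_i>0}\mu_i^\omega/\mu_i$. The $q_t$-average of this bound is at most $2e^2M/a$.

Jensen's inequality also gives $\sum_\omega q_t(\omega)(h^\omega,f)_*^2\le\mathrm{Var}_\mu(f)\le\frac{2e^2}a\|f\|_*^2$. Sum this over an orthonormal basis of $\mathcal V$ modulo null vectors, which has at most $d$ elements. This bounds the same average by $2e^2d/a$.

The vector $\sum_\omega q_t(\omega)h^\omega$ represents the zero functional, so its seminorm is zero. It is therefore almost surely constant on $S_t\cup\{0\}$, which gives $\sum_\omega q_t(\omega)\hat g(\omega)=0$.

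Finally, put $\bar h_i=h^\omega_i-\mathbb E_{\hat p_S}h^\omega$, and apply Lemma A.1 with $p=\hat p_S$ and $p'=p_t(\cdot|S,w^\star)$. Then

$$\mathbb E'_t\bar h_{c_t}=\mathbb E_S\mathbb E_{\hat p_S}[(1+\bar\delta+\zeta)\bar h]=(h^\omega,\delta_t)_*+\mathbb E_S\mathbb E_{\hat p_S}[\zeta\bar h].$$

The first term equals $\langle\mu^\omega-\mu,\delta_t\rangle$. The second is at most $\|h^\omega\|_*\sqrt{\beta_t}$ in absolute value, where $\beta_t=\mathbb E_S\mathbb E_{\hat p_S}\zeta^2$. Lemma A.1(2) bounds $\beta_t$. The second-moment bound follows from $p'\le e^4p$ and $|\langle\mu^\omega-\mu,o+X_t\hat w_t\rangle|\le6$. ∎

*Proof of Lemma C.4.* Let $\nabla=\nabla\mathcal B(\mu)$ and $\bar\delta_i=\delta_{ti}-\mathbb E_\mu\delta_t$. First-order optimality gives

$$\mathrm{gap}(\mu)\le\gamma'\langle\mu,\nabla\rangle-\gamma'\langle\mu^\star,\nabla\rangle+\langle\mu^\star,\bar\delta\rangle.$$

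By AM–GM, it suffices to show that $\langle\mu,\nabla\rangle\le2m$ and $\langle\mu^\star,\bar\delta\rangle^2\le\langle\mu^\star,\nabla\rangle\mathrm{Var}_\mu(\delta_t)$.

For the first barrier, $\nabla_i=1/(K\mu_i)$, so $\langle\mu,\nabla\rangle\le M$. The second claim follows from Cauchy–Schwarz and $(\mu_i^\star)^2\le\mu^\star_i/K$.

For the second barrier, let $\Sigma=\sum_i\mu_i\bar x_i\bar x_i^\top$. Then $\nabla_i=\|\bar x_i\|^2_{\Sigma^{-1}}$, so $\langle\mu,\nabla\rangle\le d+1$. On $J$ we have $\bar\delta_i=\bar x_i^\top z$ for some $z$ in the span, and $\|z\|_\Sigma^2=\mathrm{Var}_\mu(\delta_t)$. Hence $\bar\delta_i^2\le\nabla_i\mathrm{Var}_\mu(\delta_t)$, and Jensen's inequality gives the second claim. ∎

## D Proof of Lemma 1

Put $\varsigma_t=\mathrm{tr}(H_t^{-1}G_t)$. Since $\mathrm{tr}\,G_t\le1$ and $H_t\succeq I_d$, we have $\varsigma_t\le2\log(\det H_{t+1}/\det H_t)$. Summing gives $\sum_t\varsigma_t\le2d\log(1+T)\le4\Gamma$.

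Let $z_t=w_t-w^\star$, $\iota_t=\|z_t\|_{G_t}^2$ and $g_t=\nabla\ell_t(w_t)=\mathbb E_{i\sim p_t(\cdot|S_t,w_t)}[x_{ti}]-x_{tc_t}$. Projection does not increase the distance to $w^\star$, so

$$\|w^-_{t+1}-w^\star\|_{H_{t+1}}^2\le\|z_t\|_{H_t}^2+D_t,\qquad D_t:=\iota_t-2e^2\langle g_t,z_t\rangle+e^4\|g_t\|^2_{H_{t+1}^{-1}}.$$

Lemma A.1(1) gives $\mathbb E_t\langle g_t,z_t\rangle\ge e^{-2}\iota_t$. Comparing choice probabilities gives $\mathbb E_t[g_tg_t^\top]\preceq e^6G_t$. Together with $\iota_t\le4$ and $\|g_t\|_2\le2$, these imply

$$\mathbb E_tD_t\le-\iota_t+e^{10}\varsigma_t,\qquad \mathbb E_tD_t^2\lesssim\iota_t+\varsigma_t.$$

Let $D^\star=\max_t|\sum_{s\le t}(D_s-\mathbb E_sD_s)|$. Telescoping shows that, for every $t\le T$,

$$\|w_{t+1}^--w^\star\|_{H_{t+1}}^2+\sum_{s\le t}(\iota_s+\phi_s)\le1+4e^{10}\Gamma+D^\star.$$

Hence $Y\lesssim\Gamma+D^\star$. Doob's $L^2$ inequality gives $\mathbb E(D^\star)^2\le4\sum_t\mathbb ED_t^2\lesssim\mathbb EY+\Gamma$. Therefore $\mathbb EY^2\lesssim\Gamma^2+\sqrt{\mathbb EY^2}$. Since $Y$ is bounded, it follows that $\mathbb EY^2\lesssim\Gamma^2$. ∎

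## E Proof of Theorem 3

Clearly $\mathfrak R^{\rm nu}\ge\mathfrak R^{\rm u}$. If $v_0>K$, then $\tau=\sqrt{ab}\le\sqrt2\rho$, and Theorem 1 gives the claim. We therefore assume $v_0\le K$.

### E.1 Construction of the Rewards

Let $k=\min\{\lceil v_0\rceil,\lfloor K/2\rfloor\}$. Then $k\ge v_0/3$ and $\tau_k^2\asymp\min\{v_0,1\}\gtrsim\tau^2$. Give $k$ items the reward $1$, another $k$ items the reward $r=k/(v_0+k)\ge1/4$, and the rest the reward $0$. In each round, all items share one feature and hence one utility $u$.

Consider an assortment containing $j$ items of reward $r$. Its revenue is largest when it contains all items of reward $1$ and none of reward $0$. That revenue is

$$\frac{e^u(k+jr)}{v_0+e^u(k+j)}=r+\frac{v_0r(e^u-1)}{v_0+e^u(k+j)}.$$

So $j=0$ is optimal when $u>0$, and $j=k$ is optimal when $u<0$. Call a round a *mistake* if $u>0$ and $j\ge k/2$, or if $u<0$ and $j<k/2$. By the display, a mistake costs $\gtrsim r\tau_k^2|u|\gtrsim\tau^2|u|$.

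### E.2 Main Proof of Theorem 3

We use nested scales as in [15]. Let $L=\lceil\frac18\log_4T\rceil$, $n=\lfloor T/((d-1)L)\rfloor$ and $\epsilon^2=c/(n\tau^2)$, where $c$ is a small constant. Draw independent uniform signs $\sigma_{il}$ for $i\in[d-1]$ and $l\in[L]$. Set

$$\theta_{i,l}=d^{-1/2}\sum_{l'\le l}\sigma_{il'}4^{-l'},\qquad w^\star=(\theta_{1,L},\dots,\theta_{d-1,L},1/2)\in\mathcal W.$$

Run the stages $(i,l)$ in lexicographic order for $n$ rounds each, and show zero features afterwards. The common feature in stage $(i,l)$ is

$$\epsilon4^l\sqrt d\,(\mathbf e_i-2\theta_{i,l-1}\mathbf e_d).$$

Its squared norm is $\lesssim d^2LT^{1/4}/(\tau^2T)$. By (B.1), the norm is at most $1$ when $C_0$ is large. The utility is $\epsilon\sum_{l'\ge l}\sigma_{il'}4^{l-l'}$, which has sign $\sigma_{il}$ and magnitude at least $2\epsilon/3$.

Flipping $\sigma_{il}$ changes no feature up to the end of stage $(i,l)$. Up to that time, it changes only the utilities of the stages $(i,l')$ with $l'\le l$, by $2\epsilon4^{l'-l}$. A common shift $\delta$ of all utilities has $I_S=\tau_{|S|}^2\delta^2\le\tau^2\delta^2$ for every assortment $S$.

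By Lemma A.1(3), the two laws of the history up to the end of the stage have KL divergence $\lesssim n\tau^2\epsilon^2=c$. For small $c$, Pinsker's inequality shows that each round of the stage is a mistake with probability at least $1/4$. The Bayes regret is therefore $\gtrsim T\tau^2\epsilon\asymp\tau\sqrt{dT\log T}$. ∎

## F Proof of Theorem 4

### F.1 Main Proof of Theorem 4

Sum Lemma 3 over the rounds that use the planner. By Lemma 1, its first two terms contribute $\lesssim T\nu+\tau^2\Gamma/\nu=2\tau\sqrt{T\Gamma}$ in expectation. Its third term is bounded by (C.3) or (C.4). Warm-up rounds are counted as in Appendix C. ∎

### F.2 Proof of Lemma 3

We drop the index $t$. Write $v_i=e^{x_i^\top w^\star}$, $R=R(\cdot,w^\star)$, $R^\star=\max_SR(S)$ and $D(S)=v_0+\sum_{i\in S}v_i$. Define $\hat D$ in the same way from $\hat v$. Put

$$\delta=X(w^\star-\hat w),\qquad \iota=\mathbb E_tI_{S_t}(\delta)=\|\hat w-w^\star\|_{G}^2,\qquad \mathcal E=\nu+\tau^2\iota/\nu\ge\tau\sqrt\iota.$$

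We use the threshold function of [19],

$$\Phi(\lambda)=\max_{|S|\le K}D(S)(R(S)-\lambda)=\max_{|S|\le K}\sum_{i\in S}v_i(r_i-\lambda)-v_0\lambda.$$

It is decreasing and vanishes at $R^\star$, and its maximizers at $R^\star$ are optimal assortments.

For $k\le\hat k$ we have $r_k\ge\bar\lambda\ge\hat R([k-1])$, so $\Delta_k$ is nonincreasing on $[\hat k]$. If $\hat\lambda\ge r_K$, then $k=\hat k$ maximizes $\sum_{i\le k}\hat v_i(r_i-\hat\lambda)$ over $[K]$, and hence $\Delta_{\hat k}=0$.

**Step 1: the revenue of the offered set is predicted well.** Let $p$ be a choice law on $S\cup\{0\}$, and suppose that all rewards in $S$ are at least $\lambda\ge0$. Then

$$\mathrm{Var}_p(r)\le1-p_0\qquad\text{and}\qquad\mathrm{Var}_p(r)\le\mathbb E_p|r-\lambda|=\sum_{i\in S}p_i(r_i-\lambda)+p_0\lambda.\tag{F.1}$$

If we may take $\lambda=\mathbb E_pr$, the second bound is at most $2p_0$, and so $\mathrm{Var}_p(r)\lesssim\tau_{|S|}^2$. This covers each $[k]$ with $k\le\hat k$, under $\hat w$.

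For a determinantal main draw, apply (F.1) under $\hat w$ with $\lambda=\lambda_{j'}$. The second bound is at most $\frac e{v_0+K}\big(\sum_{i\in S}\hat v_i(r_i-\lambda)+v_0\lambda\big)$. Its mean is at most $2eb$, because $\mathbb E\Psi_{j'}=0$. The mean variance is therefore $\lesssim\min\{a,b\}\lesssim\tau^2$.

Lemma A.1(3) and Cauchy–Schwarz now give

$$\mathbb E_t|R(S_t)-\hat R(S_t)|\lesssim\tau\sqrt\iota\le\mathcal E.\tag{F.2}$$

The same bound holds conditionally on the main draw, whose probability is at least $1/2$.

**Step 2: $Z:=(R^\star-\bar\lambda)_+\lesssim\mathcal E$.** We may assume $Z>\nu$. Then $R^\star>r_K$, so $[k^\star]$ is optimal, where $k^\star=\#\{i:r_i>R^\star\}\in[\hat k]$. By (F.1), its reward variance under $w^\star$ is $\lesssim\tau_{k^\star}^2$.

Choose $k\in\mathcal K$ with $k^\star\le k\le2k^\star$. Then $p^0_{[k]}\ge\frac12p^0_{[k^\star]}$ and $\tau_{k^\star}\le2\tau_k$. Lemma A.1(3) gives

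$$Z+\Delta_k\le Z+\Delta_{k^\star}=R([k^\star])-\hat R([k^\star])\lesssim\tau_k\sqrt{I_{[k]}(\delta)}.$$

Since $\tau_{k'}^2\asymp\min\{k'/v_0,v_0/k'\}$, summing two geometric series gives $\sum_{k'\in\mathcal K}\tau_{k'}^2\lesssim\tau^2$. Hence

$$\iota\ge\pi_kI_{[k]}(\delta)\gtrsim\frac{\nu(Z+\Delta_k)^2}{\tau^2(\nu+\Delta_k)}\ge\frac{\nu Z}{\tau^2},$$

which proves the claim.

**Step 3: prefix assortments.** We have $R^\star-R([k])\le Z+\Delta_k+|R([k])-\hat R([k])|$. Also $\sum_k\pi_k\Delta_k\le\nu$, and $\Delta_{\hat k}=0$ whenever the main draw is $[\hat k]$. By Steps 1 and 2, exploration and this type of main draw together contribute $\lesssim\mathcal E$.

**Step 4: the ranking loss at a fixed threshold.** Fix $\lambda\in[\lambda_0,r_K)$. Let $S^\circ$ consist of $K$ items with the largest values of $v_iy_i$. It attains $\Phi(\lambda)$.

An item with $y_i>e^2$ strictly beats every item with index at least $K$, so it lies in $S^\circ$. An item with $y_i<e^{-2}$ is strictly beaten by every item of $[K]$, so it does not. Thus the uniform law on $S^\circ$ is feasible for the ranking problem at $\lambda$.

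Let $\mu$ be feasible and $S\sim\mathrm{DPP}(\mu)$. Then $S$ and $S^\circ$ differ only in free items. For these, $v_i(r_i-\lambda)=(r_K-\lambda)e^{o_i+x_i^\top w^\star}$, with an exponent of at most $3$. Match the items as in Lemma A.2 and use $r_K-\lambda\le e^3b$. This gives

$$\mathcal L(S):=\Phi(\lambda)-D(S)(R(S)-\lambda)\ge0,\qquad \mathbb E\,\mathcal L(S)\le e^6bK\,\mathrm{gap}(\mu).\tag{F.3}$$

**Step 5: the determinantal main draw.** In this case $\bar\lambda=r_K$. Let $\mathbb E''$ condition on the main draw, and write $\lambda=\lambda_{j'}$ and $S=S_t$. Put $\varrho=\hat D(S)/(v_0+K)\in[1/e,e]$. The choice of $j'$ gives $\mathbb E''[\varrho(\hat R(S)-\lambda)]=0$. By (F.2),

$$\big|\mathbb E''[\varrho(R(S)-\lambda)]\big|\lesssim\mathcal E.\tag{F.4}$$

Let $\bar R=\min\{R^\star,r_K\}=R^\star-Z$. Since $R^\star\ge R(S)$, Step 2 and (F.4) give

$$\mathbb E''[R^\star-R(S)]\le e\,\mathbb E''[\varrho(R^\star-R(S))]\le e\,\mathbb E''[\varrho(\bar R-\lambda)]+O(\mathcal E).$$

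If $\bar R\le\lambda_{j+1}$, then $\bar R-\lambda\le\nu$, and the right side is $O(\mathcal E)$.

Otherwise, $\lambda<\bar R\le r_K$ for both values of $j'$. At level $\bar R$, at least $K$ items have a nonnegative margin, so $\Phi(\bar R)\ge0$ is attained by a set $S'$ of size $K$. Therefore

$$\Phi(\lambda)\ge D(S')(R(S')-\lambda)\ge D(S')(\bar R-\lambda).$$

Dividing by $D(S)\le e^2D(S')$ gives

$$e^{-2}(\bar R-\lambda)\le R(S)-\lambda+\frac{\mathcal L(S)}{D(S)}.$$

Multiply by $\varrho$ and take expectations. By (F.3), (F.4) and $D(S)\ge(v_0+K)/e$,

$$\mathbb E''[\varrho(\bar R-\lambda)]\lesssim\mathcal E+ab\,\mathbb E''[\mathrm{gap}_t].$$

Weighting by the probability of the main draw and adding Step 3 proves the lemma. ∎
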